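# Constant-Factor Flowtime for Multi-Goal Task Assignment and Path Finding on Well-Formed Grid Maps with Short Aisles

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multi-goal task assignment and path finding (MG-TAPF), every agent must be given a task and must visit the goal locations of that task in order, without collisions. The known bounded-suboptimal algorithms take exponential time in the worst case. We give a randomized algorithm with expected polynomial running time whose flowtime is always within a factor $O(\ell^6)$ of optimal on *$\ell$-well-formed* instances. These are instances on two-dimensional grid maps with obstacles in which the start and final goal locations are private and can be bypassed within $\ell$ steps, and every other location is within $\ell$ steps of a junction. For fixed $\ell$, the factor is independent of the size of the map, the number of agents, the number of goal locations per task, and the number of tasks that share an intermediate goal location. We also show that this class has no polynomial-time approximation scheme unless P = NP, when tasks may repeat goal locations. Finally, if agents may be moved after completing their tasks, we obtain a constant factor for all instances, at any density, on connected maps in which every edge lies in a free $2\times3$ block.

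## I. Introduction

Multi-agent path finding (MAPF) [1] asks for collision-free paths that take agents to their goal locations. In automated warehouses [2], one goal location per agent is rarely enough. A robot fetches a pod, presents it at several stations and returns it, and the planner also decides which robot does which job.

Zhong, Li, Koenig and Ma [3] captured this setting in the MG-TAPF problem. They proved that minimizing its flowtime, the sum of the finish times, is NP-hard. They also gave optimal and bounded-suboptimal search algorithms, both of which can take exponential time. Their faster variant fixes the task assignment first, but has no guarantee on the solution quality.

We ask whether bounded suboptimality can be achieved in polynomial time on warehouse maps, however long the tasks are and however many agents share the stations. We show that it can, and that the task assignment can be fixed first.

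### A. Background and Related Work

**MAPF:** Flowtime minimization is NP-hard [4], even on trees [5] and even for interchangeable agents [6]. On obstacle-free grids, the makespan can be approximated within a constant factor [7], [8], and smaller factors are known for random instances [9]. These algorithms handle one goal location per agent. Applying them once per goal location makes every agent wait for the slowest one each time, which gives no constant factor for long tasks.

**Well-formed instances:** Algorithms for lifelong problems commonly assume that agents can rest at endpoints without blocking others [10], [11], also when tasks have many goal locations [12]. This assumption yields completeness, but no constant approximation factor. Our assumption is a quantitative version of it, and it also requires final goal locations to be private.

**Packet routing and job shops:** Leighton, Maggs and Rao [13] schedule packets with constant-size queues in time linear in the congestion plus the path length. Srinivasan and Teo [14] showed how to choose the paths. These results need paths that do not repeat edges, whereas a multi-goal route may return to the same aisle arbitrarily often. Scheduling such routes is the unit-time job shop problem. With $\mu$ machines, it has an $O(\log\mu/\log\log\mu)$-approximation for the makespan [15], and bounds of this kind carry over to sums of completion times [16]. Job shops assume unlimited waiting room, which a map does not have.

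**Queueing networks:** Networks of preemptive last-come-first-served queues have product-form stationary distributions for arbitrary routes [17], [18]. Lemma 2 is a finite counting version of that idea. We also use random initial delays [13], binary merging as in the logarithmic method of Bentley and Saxe [19], and a multi-scale sparsity argument in the style of Gács [20].

### B. Contributions

We present Stack-Based Scheduling with Task Assignment (SBS-TA). On $\ell$-well-formed grid instances, it approximates the optimal flowtime within a factor $O(\ell^6)$ in expected polynomial time (Theorem 2). To our knowledge, this is the first polynomial-time constant-factor approximation for MG-TAPF on warehouse maps with tasks of unbounded length.

The main difficulty is that waiting agents take up space. Long tasks give large jams many opportunities to form, and clearing a jam delays the agents around it. Our new tool is a hierarchy of stacks that deliberately holds a jam of $2^k$ agents for much longer than it takes to park them. Holding is cheap, because the jammed agents share one timer and later arrivals pass them. It also makes the parking moves so sparse in space and time that they lengthen the plan by only a constant factor.

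We show that the factor cannot be made arbitrarily close to 1 unless P = NP (Theorem 1). We also remove well-formedness for the sum of completion times on maps built from free $2\times3$ blocks (Theorem 3). Our constants are very large, and we make no claim of practical performance.

## II. Problem Definition

The map $G=(V,E)$ is a finite subgraph of the four-neighbor grid on $\mathbb Z^2$. There are $m$ agents $a_1,\dots,a_m$ with distinct start locations, and $m$ tasks $\boldsymbol g_j=\langle \boldsymbol g_j[1],\dots,\boldsymbol g_j[K_j]\rangle$. In each timestep, every agent waits or moves along an edge. Two agents collide if they occupy the same location or traverse an edge in opposite directions.

A *solution* consists of a one-to-one assignment of tasks to agents and collision-free paths. The agent with task $\boldsymbol g_j$ must be at $\boldsymbol g_j[1],\dots,\boldsymbol g_j[K_j]$ at times $1\le t_1<\dots<t_{K_j}$ and must not move after $t_{K_j}$. Its *finish time* $T_j$ is the smallest such $t_{K_j}$. Goal locations may repeat, and at most one is served per timestep, as in the low-level search of [3]. The *flowtime* is $\sum_jT_j$, and OPT is its minimum.

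The start locations and final goal locations are the *endpoints*. Deleting them from $G$ leaves the *road network* $H$. A *junction* is a location of degree at least three in $H$. For an integer $\ell\ge1$, an instance is **$\ell$-well-formed** if:

- **(W1)** The $2m$ endpoints are distinct. No task contains a start location or the final goal location of another task.
- **(W2)** $H$ is connected, and every endpoint has a neighbor in $H$. Two locations of $H$ at distance at most 3 in $G$ are at distance at most $\ell$ in $H$.
- **(W3)** Every location of $H$ is within distance $\ell$ of a junction in $H$.

For example, take a warehouse with rectangular shelf blocks, at most two cells deep and surrounded by single-lane aisles, with private endpoints in the blocks. It is $\ell$-well-formed with $\ell$ proportional to the perimeter of a block. Intermediate goal locations in $H$ may be shared without restriction.

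A *walk* is a sequence of locations, called its *entries*, in which consecutive entries are equal or adjacent. For an endpoint $v$, let $h(v)$ be a fixed neighbor in $H$. For $v$ in $H$, let $h(v)=v$. All constants hidden in $O(\cdot)$ are absolute.

## III. Complexity

**Theorem 1.** *There is an $\varepsilon>0$ such that approximating the flowtime within a factor $1+\varepsilon$ is NP-hard, even for 5-well-formed instances on obstacle-free square grids (with tasks that may repeat goal locations).*

*Proof.* We reduce from vertex cover in cubic graphs, which is APX-hard [21]. Let $F=(U,A)$ be cubic, and greedily give its edges a proper coloring with colors $1,\dots,5$. Create a task for every vertex $u$ and for every incident pair $(u,e)$, so $m=4|U|$.

Each task has six stages followed by a private final goal location. A stage consists of $M=m^3$ copies of one location. Tasks $u$ and $(u,e)$ share a location in the stage given by the color of $e$. For $e=uv$, tasks $(u,e)$ and $(v,e)$ share a location in stage 6. All other locations are distinct. Put all start and goal locations at points of $4\mathbb Z^2$ in a square grid of side $O(m)$, at distance at least 2 from its boundary. This instance is 5-well-formed.

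Every task finishes at time $6M$ or later. Suppose that two tasks share a location in stage $c$. Their $2M$ visits occur at distinct times after $(c-1)M$, so one of them finishes at time $7M$ or later. Call such a task *late*.

Every edge $e=uv$ thus has a late task among $(u,e)$ and $(v,e)$. If only one of them is late, then $u$ or $v$ is late. So the late vertices, together with one end of each edge that has two late tasks, cover $F$. A solution of flowtime $\Phi$ therefore yields a vertex cover of size at most $\Phi/M-6m-|A|$.

Conversely, let $Q$ be a vertex cover. Use seven periods of $M$ timesteps, and run stage $c$ in period $c$, with these exceptions:

- Each task $u\in Q$ runs all stages one period later.
- Each task $(u,e)$ with $u\notin Q$ runs all stages one period later.
- If both ends of $e$ are in $Q$, one of its two tasks runs stage 6 in period 7.

No location is needed twice in one period, and $|Q|+|A|$ tasks use period 7. Before, between and after the periods, move the agents one at a time to their next locations via their start locations, where idle agents wait. Each such break takes $O(m^2)$ timesteps. The flowtime is at most $M(6m+|A|+|Q|+O(1))$.

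Every vertex cover has size at least $m/8$. Hence a $(1+\varepsilon)$-approximation yields a vertex cover within a factor $1+O(\varepsilon)+O(1/m)$ of the minimum. ∎

## IV. SBS-TA

SBS-TA has three levels. The high level chooses the assignment and the routes. The middle level decides when each agent advances along its route, ignoring the space that waiting agents need. The low level parks the waiting agents and produces collision-free paths.

Throughout this section the instance is $\ell$-well-formed, and
$$\sigma=\ell+2,\qquad w=2^{11}\sigma,\qquad \beta=2^{11}.$$
For $k\ge0$, partition $\mathbb Z^2$ into aligned squares of side $w\beta^k$, called *level-$k$ boxes*. Each level-$(k+1)$ box consists of $\beta^2$ level-$k$ boxes.

### A. High Level: Assignment and Routes

A *route* of an agent is a walk from its start location to its final goal location that contains its task as a subsequence and contains no other endpoint.

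We use the rounding theorem of Karp et al. [22]. Suppose that in every column of a real matrix $A$, the positive entries sum to at most $b$ and the negative entries sum to at least $-b$, where $b>0$. Then any vector $x$ can be rounded in polynomial time, each coordinate up or down, to an integer vector $\hat x$ with $(A\hat x)_i<(Ax)_i+b$ for all $i$.

**Lemma 1.** *One can compute in polynomial time an assignment and, for each task $j$, a route and a power of two $L_j$ such that:*

1. *$\sum_jL_j\le6\,\mathrm{OPT}$;*
2. *the route of task $j$ has $O(\ell L_j)$ entries;*
3. *for every $L$, the routes with $L_j=L$ have $O(\ell^3L)$ entries in total in each level-0 box.*

*Proof.* Executing the tasks one at a time shows that $\mathrm{OPT}\le Z:=m|V|\sum_jK_j$.

*Step 1: the assignment.* As in [23], form the time-expanded network of $G$ with horizon $Z$ and unit vertex capacities. Supply one unit at each start location at time 0. Give task $j$ a sink of capacity one, reachable from $(\boldsymbol g_j[1],t)$ at cost $t$ for every $t\ge1$.

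An optimal solution gives a flow of value $m$ and cost at most OPT. An integral minimum-cost flow thus gives an assignment and walks to the first goal locations, with arrival times $\tau_j$ satisfying $\sum_j\tau_j\le\mathrm{OPT}$. The walks with $\tau_j\le L$ use each location at most $L+1$ times in total.

*Step 2: the remaining goal locations.* For each power of two $b\le2Z$, introduce a variable $x_{j,b,W}\ge0$ for every walk $W$ from $\boldsymbol g_j[1]$ to $\boldsymbol g_j[K_j]$ that has at most $b$ entries and contains $\boldsymbol g_j$ as a subsequence. Let $W(v)$ count its entries equal to $v$. Solve
$$\min\sum_{j,b,W}b\,x_{j,b,W}\quad\text{s.t.}\quad \sum_{b,W}x_{j,b,W}=1\ \ \forall j,\qquad \sum_{j,W}W(v)\,x_{j,b,W}\le b\ \ \forall v,b.$$
For each $(j,b)$, the walks are paths in an acyclic graph with states (location, number of entries, number of goals served). The program therefore has a flow formulation of polynomial size, and path decomposition gives polynomially many nonzero variables.

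Its value is at most $2\,\mathrm{OPT}$. Indeed, take an optimal solution and choose $b\in[T_j,2T_j)$ for task $j$. The walks with the same $b$ are collision-free and take place during times $1,\dots,b$, so they satisfy the constraints.

We now filter as in [24]. Let $b_j$ be the least $b$ such that at least half of the mass of task $j$ has index at most $b$. More than half has index at least $b_j$, so $\sum_jb_j\le4\,\mathrm{OPT}$. Discard the mass with index above $b_j$ and rescale the rest to total 1. The tasks with $b_j=b$ then put load at most $2(1+2+4+\dots+b)\le4b$ on each location.

Apply the rounding theorem to these tasks. Use one row with entries $W(v)$ for each location $v$, and one row for each task with entry $-b$ in the columns of that task. The task rows force at least one walk per task to be chosen, and we keep one. Every location has load at most $5b$.

Concatenate the two walks of each task, and let $L_j$ be the least power of two that is at least $\max(\tau_j,b_j)$. Then $L_j\le2\tau_j+b_j$, which proves (1). Each walk has at most $2L_j+1$ entries. The walks with $L_j=L$ use each location at most $L+1+10L\le12L$ times.

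*Step 3: detours.* Replace each entry $v$ that is an endpoint of another agent by $h(v)$. By (W1), no goal location is replaced. Join consecutive entries $u,v$ through a shortest path in $H$ from $h(u)$ to $h(v)$, which has length at most $\ell$ by (W2). Each old entry produces $O(\ell)$ new entries within distance $O(\ell)$ of it. Since $w=O(\ell)$, properties (2) and (3) follow. ∎

The assignment depends only on the map, the start locations and the first goal locations.

### B. Middle Level: The Stack Process

Fix a *batch* of $n$ agents and an integer $C$ such that each of their routes has at most $C$ entries, and each level-0 box contains at most $C$ of their entries in total. The following process is only simulated. It runs for
$$R=128\beta^3C$$
rounds.

Every box has a stack, initially empty, whose positions are numbered from 1. An occurrence of an agent in a stack is an *item*. Every agent has a counter and is *waiting*, *active* at an entry of its route, or *done*.

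To *begin a stay* at an entry $v$, an agent is pushed onto the stack of the level-0 box containing $v$. Whenever it lands at an even position, it is also pushed onto the stack of the next larger box containing $v$. The *level* of the stay is the level of the box where it lands at an odd position. To *end the stay*, it is removed from all these stacks.

An agent is *free* if it is on top of every stack that contains it. In particular, waiting and done agents are free.

Initially all agents are waiting, with independent uniform counters in $\{1,\dots,R\}$. In each round, the agents take one *turn* each, in a fixed order. An agent that is not free does nothing. A free agent acts as follows:

- **Waiting.** If its counter exceeds 1, it decrements it. Otherwise it begins a stay at its first entry, with counter 1.
- **Active in a stay of level $k$.** If its counter is below $\beta^k$, it increments it. Otherwise it ends the stay and sets the counter to 1. It then begins a stay at its next entry, or becomes done if there is none.
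- **Done.** It increments its counter.

Items are removed only from the top, so they never change position. A stay of level $k$ that begins in round $t$ cannot end before round $t+\beta^k$. After $R$ rounds no agent is waiting. We call the agents that are done by then *successful*.

**Lemma 2.** *With probability at least $1/2$, at least half of the agents are successful.*

*Proof.* We first show that the final state determines the initial counters, by undoing one turn at a time.

An agent is free after its turn if and only if it was free before. If it is not free, the turn changed nothing. Suppose that it is free. If it is waiting, or its counter exceeds 1, only the counter changed. Otherwise, remove it from all stacks. If it was at its first entry, make it waiting with counter 1.

In the remaining case, it has just ended a stay at a known entry. Before the turn, it was on top of the stacks of levels $0,\dots,k$ for that entry, at even positions below level $k$ and at an odd position at level $k$. Beginning that stay again thus recovers both $k$ and the stacks, and the counter was $\beta^k$.

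Hence every final state has probability at most $R^{-n}$. We count the final states with $u$ active agents.

*Level-0 stacks.* Let $c_B\le C$ be the number of route entries in the level-0 box $B$, so $\sum_Bc_B\le nC$. Describe each level-0 stack by a sequence of pairs (agent, index of entry). The number of descriptions with $u$ items in total is at most the coefficient of $z^u$ in $\prod_B(1-c_Bz)^{-1}$. Set $z=1/(2C)$ and use $(1-x)^{-1}\le4^x$ on $[0,1/2]$. The coefficient is at most
$$(2C)^u\,4^{\sum_Bc_B/(2C)}\le2^n(2C)^u.$$

*Higher stacks.* All stacks are ordered by the beginning of the stays. A level-$(k+1)$ stack therefore interleaves the agents at even positions in its $\beta^2$ sub-boxes, preserving their order. It is determined by naming a sub-box for each of its items. There are at most $u/2+u/4+\dots\le u$ items above level 0, so there are at most $\beta^{2u}$ choices.

*Counters.* The levels of the current stays sum to the number of items above level 0. The active agents thus have at most $\beta^u$ counter vectors. The done agents have at most $R^{n-u}$.

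Altogether,
$$\Pr[u\ge n/2]\le2^n\sum_{u\ge n/2}\left(\frac{2\beta^3C}{R}\right)^u=2^n\sum_{u\ge n/2}64^{-u}\le2\cdot4^{-n}\le\frac12.\qquad∎$$

We next group the active agents for parking. The *bundle* of a level-0 item consists of its agent. A level-$(k+1)$ item comes from an item at some position $2i$ of a level-$k$ stack. Its bundle is the union of the bundles at positions $2i-1$ and $2i$ of that stack. A level-$k$ bundle has $2^k$ agents, whose current entries lie in the corresponding box.

Call an item *unpaired* if it is on top of a stack of odd height. The bundle of every other item is merged into exactly one bundle of the next level. The bundles of the unpaired items therefore partition the active agents. The *depth* of an active agent is the level of its part in this partition.

An *event* is the beginning or the end of a stay, and it has the level and location of that stay. An event of level $k$ *affects* the agents in the bundle of the level-$k$ item of the stay, including the agent of the stay itself. A stay and its events are *complete* if the stay ends within the $R$ rounds.

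**Lemma 3.**

1. *At any time, at most $2^k$ agents of depth $k$ have their current entries in a given level-$k$ box.*
2. *An event of level $k$ changes the entry or depth only of agents that it affects. Their depths, where defined, are at most $k$ before and after it.*
3. *Every event that affects a successful agent is complete.*

*Proof.* For (1), a stack has at most one unpaired item.

For (2), beginning a stay of level $k$ pairs one previously unpaired item at each of the levels $0,\dots,k-1$. It creates an unpaired item at level $k$, whose bundle consists of their bundles and the arriving agent. Ending a stay does the reverse.

For (3), while a level-$(k+1)$ item is present, so are the two items that form its bundle. One belongs to the same stay, and the other lies beneath that one. By induction, no agent of a bundle ends its stay before the item of that bundle is removed. A successful agent ends all its stays. ∎

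The next lemma is the reason for holding a stay of level $k$ for $\beta^k$ rounds. A *level-$k$ cube* is the product of a level-$k$ box and a window of rounds $[i\beta^k,(i+1)\beta^k)$, with $i$ an integer. Cubes of different levels are nested or disjoint. Each event lies in one cube of each level.

**Lemma 4.** *For every outcome of the process, each complete event can be given a rank $k$, at least its level and with $\beta^k\le R$, so that every level-$k$ cube contains at most $2^{k+1}$ events of rank $k$.*

*Proof.* Fix a level-$k$ cube, and consider the stack of its box during its window. An item pushed during the window belongs to a stay of level at least $k$, so it is not removed during the window. Hence all removals precede all pushes.

A complete event of level exactly $k$ in this cube pushes or removes an item at an odd position. If it is a push but not the last one of the window, its *parent* is the event of the next push. If it is a removal but not the first one of the window, its parent is the event of the preceding removal. At most two such events have no parent.

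In both cases, the item of the parent lies directly above that of the child. It is at an even position, so the parent has a level greater than $k$. It is removed first, so the parent is complete. The parent lies in the same level-$k$ cube.

Doing this for all cubes defines a forest. An event has at most one child of each lower level. By induction, a tree whose root has level $k$ has at most $1+\sum_{i<k}2^i=2^k$ events, all in the level-$k$ cube of the root. Give them rank $k$.

A level-$k$ cube contains at most two roots of level $k$, which gives the count. The stay of a root is complete, so $\beta^k\le R$. ∎

### C. Low Level: Parking and Trips

Only the successful agents actually move. Between moves, they are parked.

**Slots.** Choose a maximal set of locations of $H$ with pairwise distances in $H$ greater than $\sigma$. Call them *slots*, and let $N$ be their number. Every location of $H$ is within distance $\sigma$ of a slot. Joining slots at distance at most $2\sigma+1$ therefore gives a connected graph.

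The vertices of any connected graph can be ordered, in polynomial time, so that consecutive ones are at distance at most 3 [25]. We can thus number the slots $1,\dots,N$ so that consecutive slots are within distance $3(2\sigma+1)\le7\sigma$ in $H$.

Slots with numbers congruent to $2^{k+1}$ modulo $2^{k+2}$ are reserved for depth $k$. Slots with odd numbers are *spare*. For a location $v$, let $i(v)$ be the number of a slot nearest to $h(v)$, and define a set $S_k(v)$ of slots:

- If $N\ge2^{2k+7}$, take $2^{2k+7}$ consecutive slot numbers that include $i(v)$. Let $S_k(v)$ be the $2^{k+5}$ slots among them that are reserved for depth $k$.
- Otherwise, let $S_k(v)$ be the set of all spare slots.

In both cases,
$$\operatorname{dist}_H(h(v),p)\le\sigma+7\sigma\,2^{2k+7}\le900\,\sigma4^k\qquad\text{for all }p\in S_k(v).\tag{1}$$

**Lemma 5.** *Suppose that $n\le\max(1,N/4)$, the agents of the batch are at their start locations, and all other agents are at their own endpoints. In expected time polynomial in the input size and $C$, one can compute a collision-free plan of $O(\ell C)$ timesteps in which at least half of the batch execute their tasks and no other agent moves.*

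*Proof.* A single agent can simply follow its route, so assume $n\le N/4$. Repeat the stack process until at least half of the agents are successful. By Lemma 2, this takes at most two attempts in expectation.

*Step 1: places.* We give each successful agent a *place* after each round. It is the start location while the agent is waiting, and the final goal location once it is done. While it is active with entry $v$ and depth $k$, its place is a slot in $S_k(v)$.

An agent that is not affected in round $t$ keeps its place, which is valid by Lemma 3(2). An affected agent that is active after round $t$ chooses a slot of $S_k(v)$ that was nobody's place after round $t-1$ and is nobody else's place after round $t$.

Such a slot exists. If $S_k(v)$ is the set of spare slots, at most $2n-1<N/2$ of them are excluded. Otherwise, an agent that holds a slot of $S_k(v)$ has depth $k$. By (1), its entry is within distance $w4^k\le w\beta^k$ of $v$, and so lies in one of nine level-$k$ boxes. By Lemma 3(1), at most $18\cdot2^k<2^{k+5}$ slots are excluded.

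*Step 2: trips.* Every successful agent affected in round $t$ makes one *trip* for that round. It walks from its old place to its old entry, steps to its new entry, waits one timestep, and walks to its new place. For this purpose, the entry of a waiting agent is its start location, and that of a done agent is its final goal location. Between a slot and an entry $v$, the agent uses a shortest path in $H$ between the slot and $h(v)$.

First execute the trips one at a time, round by round, in any order within a round. By Step 1, the destination of each trip is empty. All other agents are at slots or at their own endpoints, so the only obstacles are occupied slots.

To enter an occupied slot $p$ from a neighbor $x$, the agent exchanges positions with the occupant, using the swap operation of [26]:

1. The two agents move in single file along a shortest path from $p$ to a nearest junction. The agent at $x$ leads if $x$ is on this path, and the occupant leads otherwise.
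2. When the leader is on the junction and the follower is on a neighbor, they use two further neighbors of the junction to exchange positions.
3. They retrace the path.

This takes $O(\ell)$ timesteps. By (W3), it uses only $x$ and locations within distance $\ell+1$ of $p$ in $H$, which include no other slot. To leave $p$ towards $x$, the agents swap again. To leave in another direction, the agent steps out and the occupant steps back.

The resulting plan is collision-free. Every successful agent visits the entries of its route in order, at distinct times, and then stays at its final goal location.

*Step 3: the size and number of trips.* By Lemma 3(3), every event that affects a successful agent has a rank. For a trip, choose an event of maximum rank $k$ among those that affect its agent in its round. We call $k$ the *rank* of the trip. The entry of the agent at that event is the *anchor* of the trip, and it is either the old or the new entry.

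By Lemma 3(2), the old and new depths of the agent are at most $k$. By (1), the trip has length $O(\sigma4^k)$. It passes $O(4^k)$ slots, since slots are more than $\sigma$ apart along a shortest path. It therefore takes $O(\ell4^k)$ timesteps, including swaps. All its moves stay in the square of side $w4^k$ centered at its anchor, which we call its *zone*.

The pair (anchor, round) lies in the same level-$k$ cube as the chosen event, and that event affects at most $2^k$ agents. By Lemma 4,
$$\text{each level-}k\text{ cube contains at most }2\cdot4^k\text{ trips of rank }k.\tag{2}$$

*Step 4: parallel execution.* Two trips *conflict* if their zones intersect. Conflicting trips of rank 0 have anchors in the same or neighboring level-0 boxes. By (2), the rank-0 trips of one round can thus be colored with 18 colors so that trips of the same color do not conflict. Order the trips of each round by listing those of rank 0 color by color, followed by all others.

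Now start every trip as soon as all earlier trips that conflict with it have ended. Simultaneous trips have disjoint zones. By induction, each trip finds its zone in the same state as in the sequential execution. Consecutive trips of one agent conflict, so their order is preserved. The plan therefore remains valid.

Call a sequence of trips a *chain* if it is increasing in our order and consecutive trips conflict. Its *weight* is the sum of $4^{\text{rank}}$ over its trips. The length of the plan is $O(\ell)$ times the maximum weight of a chain.

Let a chain have weight $X$. It contains at most one rank-0 trip for each round and color, and hence at most $18R$ in total.

Represent each trip by the point $(\text{anchor}/w,\ \text{round})\in\mathbb R^3$, so that level-$k$ cubes have side $\beta^k$. For conflicting trips of ranks $k$ and $k'$, the spatial coordinates differ by at most $(4^k+4^{k'})/2$. Rounds do not decrease along the chain. The polygonal line through its points thus has length at most $X+R$ in the maximum norm.

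For any rank $k$ we have $\beta^k\le R$. The line can therefore be cut into at most $2(X+R)/\beta^k$ pieces of length at most $\beta^k$, and each piece meets at most eight level-$k$ cubes. By (2),
$$X\le18R+\sum_{k\ge1}\frac{16(X+R)}{\beta^k}\cdot2\cdot4^k\cdot4^k=18R+\frac{32}{127}(X+R).$$
Hence $X\le25R$, and the plan has $O(\ell R)=O(\ell C)$ timesteps. ∎

### D. Properties of SBS-TA

**Theorem 2.** *Given an $\ell$-well-formed MG-TAPF instance on a two-dimensional grid map, SBS-TA runs in expected polynomial time and always returns a solution of flowtime $O(\ell^6)\cdot\mathrm{OPT}$.*

*Proof.* Apply Lemma 1, and let *class $L$* consist of the $m_L$ agents whose tasks have $L_j=L$.

Every endpoint has a neighbor in $H$, so $m\le4|V(H)|\le4N(2\sigma+1)^2$. Any set of agents can thus be split into $O(\ell^2)$ batches of size at most $\max(1,N/4)$.

A *phase* of class $L$ splits its unfinished agents in this way and applies Lemma 5 to each batch in turn, with $C=O(\ell^3L)$. It takes at most $cL$ timesteps, where $c=O(\ell^6)$, and finishes at least half of these agents. Number the phases of each class $r=0,1,\dots$, stopping when the class is finished. At most $m_L2^{-r}$ agents take part in phase $r$.

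Between phases, all agents are at their own endpoints, so the phases of different classes can be interleaved. Execute all phases in increasing order of the key $L(3/2)^r$. A phase with key $\kappa$ ends by time
$$c\sum_{r\ge0}\ \sum_{L\le\kappa(2/3)^r}L\ \le\ 2c\kappa\sum_{r\ge0}(2/3)^r=6c\kappa,$$
where $L$ ranges over powers of two. Finished agents never move again. The flowtime is therefore at most
$$\sum_L\sum_{r\ge0}m_L2^{-r}\cdot6cL(3/2)^r=24c\sum_jL_j\le144c\cdot\mathrm{OPT}.$$
All $L_j$ are polynomially bounded, and we may take $\ell\le|V|$. Each batch finishes at least one agent, so the expected running time is polynomial. ∎

### E. Example

Suppose that agents $a_1,\dots,a_4$ reach the same level-0 box in this order, and that all stacks are initially empty. Agent $a_1$ begins a stay of level 0. If $a_2$ arrives before it ends, then $a_2$ lands at position 2 and begins a stay of level 1. Both agents get depth 1, are parked accordingly, and are held for at least $\beta$ rounds.

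Agent $a_3$ now lands at position 3. It is free and can leave in the next round, so the jam does not hold it up. If $a_4$ arrives first, it lands at position 4 of the level-0 stack, position 2 of the level-1 stack and position 1 of the level-2 stack. All four agents get depth 2 and are held for at least $\beta^2$ rounds.

Each further level doubles the number of agents to be moved and quadruples the bound on their parking distance, but multiplies the holding time by $\beta$.

## V. Extension of SBS-TA

In lifelong settings, an agent need not stay at its final goal location. We therefore drop this requirement and call the earliest possible $t_{K_j}$ the *completion time* of task $j$. A map is *wide* if it is connected, has at least one edge, and each of its edges lies in a $2\times3$ or $3\times2$ grid subgraph. Obstacle-free grids of size at least $2\times3$ are wide.

**Theorem 3.** *On wide maps, the minimum sum of completion times can be approximated within an absolute constant factor in expected polynomial time. The tasks and the distinct start locations are arbitrary, and every location may be occupied.*

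*Proof.* Fill the empty locations with dummy agents. Every permutation of a full $2\times3$ grid can be realized in $O(1)$ timesteps [7], [8]. The contents of the two ends of a path of length $d$ can thus be exchanged in $O(d)$ timesteps, with all other agents restored. Only locations within distance 3 of the path are used. In particular, the optimum is $O(m|V|\sum_jK_j)$.

Steps 1 and 2 of Lemma 1 use only such a bound and the absence of collisions up to the completion times. We use their walks as routes, without Step 3.

Set $H=G$, $h(v)=v$ and $\sigma=3$. Color the map as a checkerboard. Form each batch from agents that start on one color, and use all locations of the other color as slots. Then $N\ge|V|/5$, so $O(1)$ batches suffice. Every location is within distance $\sigma$ of a slot, which is all that the slot numbering and Step 1 of Lemma 5 require. The stack process is unchanged.

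A trip now exchanges the agent with the content of its new entry, waits one timestep and undoes the exchange. It then exchanges the contents of the old and new places. All exchanges use paths within the walk of the original trip. An agent that becomes done makes no trip for that round and no longer has a place.

The net effect of a trip is one exchange. It involves no other successful agent that is waiting or active, because the start locations of the batch are not slots and the new slot is not the place of another agent. A trip of rank $k$ takes $O(4^k)$ timesteps and stays in its zone. The rest of the proof of Lemma 5 therefore gives a plan of $O(C)$ timesteps that completes at least half of the tasks of the batch.

Append the time reversal of this plan, which returns every agent to its start location. The proof of Theorem 2 then applies with $c=O(1)$. ∎

## VI. Conclusion and Future Work

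For fixed $\ell$, the flowtime of $\ell$-well-formed MG-TAPF instances on grid maps can be approximated within a constant factor, for any number of agents and goal locations. Already for $\ell=5$, this factor cannot be made arbitrarily close to 1 unless P = NP.

Our results do not give a constant factor for the makespan, since each phase is only guaranteed to finish half of its agents. They also do not cover general graphs, since the chain bound uses the geometry of the grid. Reducing the constants and the dependence on $\ell$ is a further direction.
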